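\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\A{{\bf A}} \def\B{{\bf B}} \def\C{{\bf C}} \def\G{{\bf G}}
\def\I{{\bf I}} \def\LL{{\bf L}} \def\M{{\bf M}} \def\PP{{\bf P}}
\def\R{{\bf R}} \def\U{{\bf U}} \def\V{{\bf V}} \def\W{{\bf W}}
\def\X{{\bf X}} \def\ba{{\bf a}} \def\bb{{\bf b}} \def\bv{{\bf v}}
\def\0{{\bf 0}}
\def\OM{{\mathcal O}} \def\RB{{\mathbb R}} \def\EB{{\mathbb E}} \def\PB{{\mathbb P}}
\def\RBmn{{\RB^{m\times n}}}
\def\rk{\mathrm{rank}} \def\Pivot{\mathsf{Pivot}}

\title{A Simple Proof for Relative-Error CUR Decomposition:\\ No Sparsification and No Approximate SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

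\begin{abstract}
A CUR decomposition represents a matrix through a few of its own columns and rows.
Wang, Zhang and Li showed that $c=\frac{2k}{\epsilon}(1+o(1))$ columns and $\frac{2c}{\epsilon}(1+o(1))$ rows,
found faster than an SVD, give expected Frobenius error within $1+\epsilon$ of the best rank-$k$ error.
Their proof and its later refinements rest on an approximate SVD and on dual set spectral sparsification.
We obtain the same guarantees, running time included, with a simpler selection rule whose analysis needs neither tool.
Their place is taken by one sum of Gram determinants and H\"older's inequality.
The proof is self-contained and shows that $10k+\lceil 2k/\epsilon\rceil$ columns and equally many rows are enough.
\end{abstract}

\section{Introduction}

The truncated singular value decomposition (SVD) gives the best rank-$k$ approximation $\A_k$ of a data matrix $\A$,
but its factors mix all the data points and all the features.
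The {\it CUR matrix decomposition} keeps the data in view.
It approximates $\A$ by $\C\U\R$, where $\C$ consists of columns of $\A$ and $\R$ consists of rows of $\A$.
One wants an error close to $\|\A-\A_k\|_F$ with few columns, few rows and little computation.

\citet{drineas2008cur} gave the first relative-error guarantee.
\citet{wang2012cur} reduced the sample to $\OM(k/\epsilon)$ columns and $\OM(k/\epsilon^2)$ rows,
and \citet{boutsidis2017cur} brought the number of rows down to $\OM(k/\epsilon)$.
The last two papers follow one plan.
They find a small initial set of columns whose error is within a constant factor of $\|\A-\A_k\|_F$,
and they improve the constant to $1+\epsilon$ by a round of adaptive sampling.
The improvement is a variance computation.
The difficulty lies in the initial set, for which both papers rely on \citet{boutsidis2011noc}.
That construction combines an error bound for the randomized SVD,
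a perturbation bound for column-based reconstruction,
and a dual set version of the barrier method of \citet{batson2012twice}.

In this paper we construct the initial set directly.
We choose $k$ columns by random pivoting on a Gaussian sketch with exactly $k$ rows,
and $9k$ more by random pivoting on the residual of $\A$.
We never show that the sketch, or the first $k$ columns, approximate $\A$ well.
Instead we bound the $9k$-th moment of the final squared error, under a reweighted distribution,
by a sum of determinants that has a closed form.
Each estimate may then lose a factor $2^{\OM(k)}$, because the $9k$-th root turns such a factor into a constant.

The outcome, Theorem~\ref{thm:cur}, has the error bound of the main theorem of \citet{wang2012cur},
within its bounds on columns, rows and time, and with the same middle matrix $\U$.
The algorithm differs from theirs in how the initial sets are chosen.
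The error analysis uses only textbook linear algebra and probability.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:previous} states the theorem to be proved and describes its known proofs.
Section~\ref{sec:background} presents two elementary lemmas.
Section~\ref{sec:main} contains the algorithm and the theorems, and Section~\ref{sec:discussion} compares the arguments.
Appendix~\ref{sec:proofs} proves every lemma and theorem that we use.

\section{Notations} \label{sec:notation}

We write $\ba_i$ for the $i$-th column of $\A\in\RBmn$, $\ba^{(i)}$ for its $i$-th row,
$\A^\dag$ for its Moore-Penrose inverse, and $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values. We put
\[
e_t(\A)=\sum_{i_1<\cdots<i_t}\sigma_{i_1}^2\cdots\sigma_{i_t}^2 .
\]
Let $[n]=\{1,\dots,n\}$.
For an ordered tuple $I\in[n]^t$, the matrix $\A_I$ consists of the columns of $\A$ listed in $I$.
Its {\it squared volume} and its {\it residual} are
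\[
\Delta_\A(I)=\det(\A_I^T\A_I) \qquad\textrm{and}\qquad \A^{\perp I}=\A-\A_I\A_I^\dag\A .
\]
The concatenation of two tuples is $(I,J)$, and $(\A^{\perp I})^{\perp J}=\A^{\perp(I,J)}$.

By Gram-Schmidt, $\Delta_\A(I)$ is the product of the squared distances from each column of $\A_I$ to the span of the columns before it.
This gives the first identity below.
The second is the usual formula for the sum of the principal minors of $\A^T\A$:
\begin{equation} \label{eq:volumes}
\Delta_\A(I)\,\Delta_{\A^{\perp I}}(J)=\Delta_\A(I,J),
\qquad\qquad
\sum_{I\in[n]^t}\Delta_\A(I)=t!\,e_t(\A).
\end{equation}
A Gaussian matrix has independent $N(0,1)$ entries.
Running times count exact real operations and draws of uniform or normal variables.
The symbol $o(1)$ refers to $\epsilon\to0$.

\section{Previous Work in CUR Matrix Decomposition} \label{sec:previous}

Section~\ref{sec:fast} records our target, and Section~\ref{sec:optimal} its main successor.
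Neither result is used in our proofs.

\subsection{The Fast CUR Algorithm} \label{sec:fast}

\begin{proposition}[\citealp{wang2012cur}, main theorem] \label{prop:wzl}
Let $\A\in\RBmn$, let $k\ll\min\{m,n\}$ be a positive integer, and let $0<\epsilon\le1$.
A randomized algorithm finds $c=\frac{2k}{\epsilon}(1+o(1))$ columns $\C$ and $r=\frac{2c}{\epsilon}(1+o(1))$ rows $\R$ of $\A$
such that, with $\U=\C^\dag\A\R^\dag$,
\[
\EB\|\A-\C\U\R\|_F\le(1+\epsilon)\|\A-\A_k\|_F .
\]
Its running time is $\OM\big(mnk\epsilon^{-2/3}+(m+n)k^3\epsilon^{-2/3}+mk^2\epsilon^{-2}+nk^2\epsilon^{-4}\big)$.
\end{proposition}

Their algorithm computes an approximate truncated SVD,
extracts $\OM(k\epsilon^{-2/3})$ columns and rows from it by dual set sparsification,
and draws the remaining ones by adaptive sampling.
The journal version \citep{wang2013improving} has the same components.

\subsection{The Optimal CUR Algorithm} \label{sec:optimal}

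\citet{boutsidis2017cur} obtain relative error with $c,r=\OM(k/\epsilon)$ and $\rk(\U)=k$.
The recent survey of \citet{epperly2026survey} refers to their paper for this kind of guarantee.
They save rows by fitting $\R$ to a $k$-dimensional subspace of the span of $\C$, rather than to the whole span.
We borrow this idea, although for us the subspace appears only in the analysis.
Their initial sets come from an approximate SVD, leverage score sampling and dual set sparsification.

\section{Theoretical Backgrounds} \label{sec:background}

{\it Volume sampling} \citep{deshpande2006matrix} picks $I\in[n]^k$ with probability $\Delta_\A(I)/(k!\,e_k(\A))$.
Its analysis is short, and with more than $k$ columns it solves the column selection problem optimally \citep{guruswami2012optimal}.
However, the sampler in that paper costs at least as much as an SVD,
and the approximate sampler of \citet{deshpande2010efficient} uses a Gaussian sketch with order $k^2\log n$ rows.
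Both exceed the time allowed in Proposition~\ref{prop:wzl}.
The two lemmas of this section let us work with a much cruder substitute.

\subsection{Random Pivoting}

For a matrix $\M$ with $n$ columns, the procedure $\Pivot(\M,t)$ starts from the empty tuple $T$ and repeats the following step $t$ times:
\begin{quote}
append to $T$ an index $i$, drawn with probability proportional to the squared norm of the $i$-th column of $\M^{\perp T}$.
\end{quote}
It stops early if the residual becomes zero, and it returns $T$.
Each step is a rank-one update of the residual and takes time linear in the size of $\M$.
The procedure was studied by \citet{deshpande2006adaptive} and is now also called randomly pivoted QR.

\begin{lemma}[Random Pivoting] \label{lem:pivot}
Let $T=\Pivot(\M,t)$.
\begin{enumerate}
\item[(a)] We have $\EB\|\M^{\perp T}\|_F^{2t}\le\sum_{J\in[n]^t}\Delta_\M(J)$.
\item[(b)] If $\M\M^T=\I_t$, then $\PB(T=J)=\det(\M_J)^2/t!$ for every $J\in[n]^t$.
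\end{enumerate}
\end{lemma}

Both parts are known.
Part (a) is contained in the proof of Theorem~3.1 of \citet{divan2026rates}.
It comes from a formula for the probability of a pivot sequence that goes back to \citet{deshpande2006adaptive},
and that \citet{epperly2026cholesky} combines with elementary symmetric polynomials
to bound the error of pivoting started from the empty set.
Part (b) is the sampler of \citet{hough2006determinantal} for projection determinantal processes.

\subsection{Gaussian Determinants}

\begin{lemma}[Gaussian Determinants] \label{lem:gauss}
Let $\G\in\RB^{k\times m}$ be Gaussian, and let $\M$ be a fixed matrix with $m$ rows and rank at least $k$. Then
\[
D=\frac{\det(\G\M\M^T\G^T)}{k!\,e_k(\M)}
\qquad\textrm{satisfies}\qquad
\EB D=1 \quad\textrm{and}\quad \EB D^{-1/4}\le2^k .
\]
\end{lemma}

This is an easy instance of the principle, used by \citet{barvinok1999} for permanents and mixed discriminants,
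that a squared Gaussian determinant is seldom more than a simply exponential factor below its mean.

\section{Main Results} \label{sec:main}

Algorithm~\ref{alg:cur} runs one column selection routine on $\A$ and, independently, on $\A^T$.
Theorem~\ref{thm:adaptive} analyzes the adaptive round, and Theorem~\ref{thm:initial}, which is the new step, analyzes the initial set.
Theorem~\ref{thm:cur} follows by using each of them twice.

\begin{algorithm}[tb]
\caption{The Pivoted CUR Algorithm.}
\label{alg:cur}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\A\in\RBmn$, an integer $1\le k\le\min\{m,n\}$, and $\epsilon\in(0,1]$;
\STATE {\it // Stage 1: columns}
\STATE Draw a Gaussian $\G\in\RB^{k\times m}$, and let the rows of $\W$ be an orthonormal basis of the row space of $\G\A$; \label{line:sketch}
\STATE $S\leftarrow\Pivot(\W,k)$; \label{line:first}
\STATE $T\leftarrow\Pivot(\A^{\perp S},9k)$; \quad $\C_1\leftarrow\A_{(S,T)}$; \quad $\B\leftarrow\A-\C_1\C_1^\dag\A$; \label{line:second}
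\STATE Form $\C$ by appending to $\C_1$ a further $s=\lceil2k/\epsilon\rceil$ columns of $\A$,
       drawn i.i.d.\ with probabilities $p_i=\|\bb_i\|_2^2/\|\B\|_F^2$ (append none if $\B=\0$); \label{line:adaptive}
\STATE {\it // Stage 2: rows}
\STATE Run Lines~\ref{line:sketch}--\ref{line:adaptive} on $\A^T$ with fresh randomness, obtaining $\R_1^T$ and $\R^T$;
\RETURN $\C$, $\R$ and $\U=\C^\dag\A\R^\dag$.
\end{algorithmic}
\end{algorithm}

\subsection{Adaptive Sampling}

One adaptive round moves any low-rank approximation $\M$ into the span of the selected columns.
It does so at small cost and without enlarging the row space of $\M$.

\begin{theorem}[Adaptive Sampling] \label{thm:adaptive}
Fix $\A,\M\in\RBmn$ with $\rk(\M)\le k$.
Let $\C_1$ be any fixed set of columns of $\A$, and let $\B=\A-\C_1\C_1^\dag\A$.
If $\C$ is formed as in Line~\ref{line:adaptive} with any number $s\ge1$ of draws, then
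\[
\EB\|\A-\C\C^\dag\A\M^\dag\M\|_F^2\le\|\A-\M\|_F^2+\frac ks\,\|\B\|_F^2 .
\]
\end{theorem}

This is essentially the extension by \citet{wang2012cur} of Theorem~2.1 of \citet{deshpande2006matrix}.
We prove it with their estimator, written as one sampled matrix product in the manner of \citet{drineas2006multiplication}.

\subsection{The Initial Column Selection Algorithm}

\begin{theorem}[Initial Column Selection] \label{thm:initial}
For every $\A\in\RBmn$ and $1\le k\le\min\{m,n\}$,
Lines~\ref{line:sketch}--\ref{line:second} of Algorithm~\ref{alg:cur} take $\OM(mnk)$ time and select at most $10k$ columns $\C_1$ with
\[
\EB\|\A-\C_1\C_1^\dag\A\|_F^2\le2\,\|\A-\A_k\|_F^2 .
\]
\end{theorem}

Lines~\ref{line:sketch} and~\ref{line:first} are the adaptive randomized pivoting of \citet{cortinovis2024arp},
which is known to be volume sampling of the sketch \citep{epperly2026arp,grigori2026incremental}.
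The plan of following approximate volume sampling by adaptive steps is due to \citet{deshpande2006adaptive},
whose algorithm uses $\OM(k^2\log k+k/\epsilon)$ columns.
Our contribution is the analysis that brings the initial set down to $\OM(k)$ columns.
After reweighting by the variable $D$ of Lemma~\ref{lem:gauss}, the tuple $S$ is an exact volume sample of $\A$.
Lemma~\ref{lem:pivot}(a) and~\eqref{eq:volumes} then bound a high moment of the error, and H\"older's inequality removes the weight.

\subsection{The Pivoted CUR Algorithm}

\begin{theorem}[The Pivoted CUR Algorithm] \label{thm:cur}
For every $\A\in\RBmn$, $1\le k\le\min\{m,n\}$ and $0<\epsilon\le1$, Algorithm~\ref{alg:cur} selects at most
\[
c=10k+\lceil2k/\epsilon\rceil=\frac{2k}{\epsilon}\big(1+\OM(\epsilon)\big)
\]
columns and at most $c$ rows of $\A$, and with $\U=\C^\dag\A\R^\dag$ it satisfies
\[
\EB\|\A-\C\U\R\|_F\le(1+\epsilon)\|\A-\A_k\|_F .
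\]
Everything except the single matrix product $\C^\dag\cdot\A$ takes $\OM\big(mnk+(m+n)k^2\epsilon^{-2}\big)$ time.
That product can be formed in a further $\OM\big(mn(k/\epsilon)^{2/3}+(m+n)k^2\epsilon^{-2}\big)$ time.
\end{theorem}

Theorem~\ref{thm:cur} implies Proposition~\ref{prop:wzl}, since $c\le2c/\epsilon$ and each term of our running time is dominated by a term there.
If exactly $c$ columns and $r=\lceil 2c/\epsilon\rceil$ rows are wanted, add arbitrary ones.
This cannot increase the error, and it costs $\OM(nr^2)=\OM(nk^2\epsilon^{-4})$ more time.

We list the product $\C^\dag\cdot\A$ separately because the operation count of \citet{wang2012cur} leaves it out.
The schoolbook method needs $\OM(mnk/\epsilon)$ time for it, a term that does appear in \citet{wang2013improving}.
We use fast matrix multiplication for this one product, so that the time bound of Proposition~\ref{prop:wzl} holds even when it is counted.

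\section{Discussions} \label{sec:discussion}

We have proved the guarantees of the fast CUR theorem from Gram-Schmidt, the Cauchy-Binet formula,
the inequalities of Jensen and H\"older, and one variance bound.
Table~\ref{tab:compare} sets this argument beside the earlier one, with the results cited there unfolded.
No singular subspace is approximated, no smallest singular value is bounded, and no potential function is maintained.

\begin{table}[ht]
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{center}
\begin{small}
\begin{tabular}{l l l}
\hline
{\bf Step} & {\bf \citet{wang2012cur}} & {\bf This paper} \\
\hline
Sketch & $(1+\epsilon^{2/3})$-accurate randomized SVD & two moments of a determinant \\
Initial set & dual set barrier method & random pivoting \\
Its error & perturbation bound & identities~\eqref{eq:volumes} and H\"older \\
Adaptive round & variance bound & the same bound \\
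\hline
\end{tabular}
\end{small}
\end{center}
\end{table}

The simplification has a price in data access.
The residual need not be stored, since an orthonormal basis of the chosen columns and the residual column norms suffice.
However, each pivot in Line~\ref{line:second} then reads $\A$ once, so we make $\OM(k)$ passes over the data,
where the algorithm of \citet{wang2012cur} needs only a constant number.
We also do not reprove the input-sparsity-time and deterministic results of \citet{boutsidis2017cur}, which go beyond Proposition~\ref{prop:wzl}.
It would be interesting to know whether the $9k$ pivots can be drawn in a bounded number of batches with an equally short analysis.

\appendix

\section{Proofs} \label{sec:proofs}

\subsection{The Proof of Lemma~\ref{lem:pivot}}

\begin{proof}
A tuple $J\in[n]^t$ with $\Delta_\M(J)=0$ is never returned.
For any other $J$, let $\rho_j$ be the squared Frobenius norm of the residual after its first $j$ indices.
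Multiply the probabilities of the $t$ steps.
The numerators are the squared Gram-Schmidt distances, so
\[
\PB(T=J)=\frac{\Delta_\M(J)}{\rho_0\,\rho_1\cdots\rho_{t-1}} .
\]
Since $\rho_0\ge\cdots\ge\rho_t$, we get $\PB(T=J)\,\rho_t^{\,t}\le\Delta_\M(J)$.
Runs that stop early have zero residual, so summing over $J$ proves (a).
In (b), the residual after $j$ steps is $\PP\M$ for an orthogonal projector $\PP$ of rank $t-j$.
Hence $\rho_j=\|\PP\|_F^2=t-j$, and the denominator is $t!$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
By rotation invariance of $\G$ we may assume that $\M\M^T$ is diagonal, with entries $\lambda_1,\dots,\lambda_m$.
The Cauchy-Binet formula writes $D$ as a convex combination:
\[
D=\sum_{K\subseteq[m],\,|K|=k}\frac{\prod_{i\in K}\lambda_i}{e_k(\M)}\cdot\frac{\det(\G_K)^2}{k!} .
\]
By Gram-Schmidt, each $\det(\G_K)^2/k!$ is distributed as a product $\prod_{j=1}^k(\chi_j^2/j)$ of independent factors,
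and $\chi_j^2/j$ is an average of $j$ copies of $g^2$, where $g\sim N(0,1)$.
Thus $\EB D=1$.
Convexity of $x\mapsto x^{-1/4}$, applied to the combination and then to the averages, gives $\EB D^{-1/4}\le(\EB|g|^{-1/2})^k$.
The density of $|g|$ is at most $1$, so
\[
\EB|g|^{-1/2}=\int_0^\infty\PB\big(|g|<u^{-2}\big)\,du\le\int_0^\infty\min\{1,u^{-2}\}\,du=2 . \qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:adaptive}}

\begin{proof}
Let $\PP=\I_m-\C\C^\dag$, and write $\M^\dag\M=\V\V^T$, where $\V$ has at most $k$ orthonormal columns. By Pythagoras,
\[
\|\A-\C\C^\dag\A\V\V^T\|_F^2=\|\A-\A\V\V^T\|_F^2+\|\PP\A\V\|_F^2\le\|\A-\M\|_F^2+\|\PP\B\V\|_F^2 ,
\]
where we used $\A-\A\V\V^T=(\A-\M)(\I_n-\V\V^T)$ and $\PP\A=\PP\B$.
If $\B=\0$ we are done.
Otherwise let $\X$ be the average of $\bb_i\bv^{(i)}/p_i$ over the $s$ sampled indices $i$.
For these indices $\PP\bb_i=\PP\ba_i=\0$, so $\PP\X=\0$.
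The $s$ terms are i.i.d.\ with mean $\B\V$, and therefore
\[
\EB\|\PP\B\V\|_F^2\le\EB\|\B\V-\X\|_F^2
\le\frac1s\sum_{i:\,p_i>0}\frac{\|\bb_i\|_2^2\,\|\bv^{(i)}\|_2^2}{p_i}
\le\frac ks\,\|\B\|_F^2 . \qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:initial}}

\begin{proof}
Forming $\G\A$, $\A^{\perp S}$, $T$ and $\B$ takes $\OM(mnk)$ time.
Forming $\W$ and $S$ takes $\OM(nk^2)$ time, and $k\le m$.

If $\rk(\A)\le k$, then almost surely $\W$ and $\A$ have the same row space, so their columns satisfy the same linear relations.
The columns of $\W_S$ span those of $\W$.
Hence the columns of $\A_S$ span those of $\A$, and the error is zero.

Now let $\rk(\A)>k$. Put
\[
d=9k,\qquad e_t=e_t(\A),\qquad \tau=\|\A-\A_k\|_F^2=\sum_{i>k}\sigma_i^2,\qquad \rho=\|\A-\C_1\C_1^\dag\A\|_F^2 ,
\]
and let $D$ be the variable of Lemma~\ref{lem:gauss} for $\M=\A$.

Almost surely $D>0$, and $\G\A=\LL\W$ for a $k\times k$ matrix $\LL$ with $\det(\LL)^2=k!\,e_kD$.
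For $I\in[n]^k$, Lemma~\ref{lem:pivot}(b) gives $\PB(S=I\mid\G)=\det(\G\A_I)^2/(k!\det(\LL)^2)$. Hence
\begin{equation} \label{eq:reweight}
\EB\big[D\cdot\PB(S=I\mid\G)\big]=\frac{\EB\det(\G\A_I)^2}{(k!)^2\,e_k}=\frac{\Delta_\A(I)}{k!\,e_k} .
\end{equation}
The last step is the mean in Lemma~\ref{lem:gauss} for $\M=\A_I$; both sides vanish if $\rk(\A_I)<k$.

Given $S$, the tuple $T$ is independent of $\G$.
So \eqref{eq:reweight}, Lemma~\ref{lem:pivot}(a) and \eqref{eq:volumes} yield
\begin{equation} \label{eq:moment}
\EB\big[D\rho^d\big]
\le\sum_{I\in[n]^k}\frac{\Delta_\A(I)}{k!\,e_k}\sum_{J\in[n]^d}\Delta_{\A^{\perp I}}(J)
=\frac{(k+d)!\,e_{k+d}}{k!\,e_k}
\le\binom{k+d}{k}\tau^d .
\end{equation}
For the last inequality, split each monomial of $e_{k+d}$ into its first $k$ and its last $d$ factors.
The latter have indices above $k$, so
$e_{k+d}\le e_k\sum_{k<i_1<\cdots<i_d}\sigma_{i_1}^2\cdots\sigma_{i_d}^2\le e_k\,\tau^d/d!$.

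Finally, $\binom{10k}{k}\le(10k)^k/k!\le30^k$.
Since $1/d+4/d\le1$, H\"older's inequality applies to $\rho=(D\rho^d)^{1/d}(D^{-1/4})^{4/d}$.
With \eqref{eq:moment} and Lemma~\ref{lem:gauss} it gives
\[
\EB\rho\le\big(\EB[D\rho^d]\big)^{1/d}\big(\EB D^{-1/4}\big)^{4/d}
\le\big(30^k\cdot16^k\big)^{1/(9k)}\,\tau=480^{1/9}\,\tau\le2\tau . \qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:cur}}

\begin{proof}
Let $\tau=\|\A-\A_k\|_F^2$, and define, for the analysis only,
\[
\M_1=\C\C^\dag\A\A_k^\dag\A_k \qquad\textrm{and}\qquad \M_2=\M_1\M_1^\dag\A\R^\dag\R .
\]
Condition on $\C_1$, apply Theorem~\ref{thm:adaptive} with $\M=\A_k$, and average using Theorem~\ref{thm:initial}. This gives
\[
\EB\|\A-\M_1\|_F^2\le\tau+\frac ks\cdot2\tau\le(1+\epsilon)\tau .
\]
The matrix $\M_1$ has rank at most $k$ and is independent of Stage~2.
Condition on $\C$ and $\R_1$, and argue in the same way for $\A^T$ with $\M=\M_1^T$:
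\[
\EB\|\A-\M_2\|_F^2\le\EB\|\A-\M_1\|_F^2+\frac ks\cdot2\tau\le(1+2\epsilon)\tau .
\]
The matrices of the form $\C\X\R$ make up a linear space that contains $\M_2$,
and $\C\U\R=\C\C^\dag\A\R^\dag\R$ is the orthogonal projection of $\A$ onto this space in the Frobenius inner product. Thus
\[
\big(\EB\|\A-\C\U\R\|_F\big)^2\le\EB\|\A-\C\U\R\|_F^2\le\EB\|\A-\M_2\|_F^2\le(1+\epsilon)^2\tau .
\]

The two initial sets and their residuals cost $\OM(mnk)$.
The adaptive draws, the inverses $\C^\dag$ and $\R^\dag$, and the product $(\C^\dag\A)\cdot\R^\dag$ cost $\OM((m+n)c^2)$, where $c=\OM(k/\epsilon)$.
It remains to form $\C^\dag\A$.
If $c>\min\{m,n\}$, the schoolbook method costs $\OM(mnc)=\OM((m+n)c^2)$.
Otherwise, after padding with zeros, the product splits into $\OM(mn/c^2)$ products of $c\times c$ blocks.
Two $c\times c$ matrices can be multiplied in $\OM(c^{2.376})$ operations \citep{coppersmith1990}.
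As $2.376<8/3$, the total is $\OM(mnc^{2/3})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barvinok(1999)]{barvinok1999}
A.~Barvinok.
\newblock Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor.
\newblock \emph{Random Structures \& Algorithms}, 14:29--61, 1999.

\bibitem[Batson et~al.(2012)]{batson2012twice}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
\newblock Twice-Ramanujan sparsifiers.
\newblock \emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem[Boutsidis et~al.(2011)]{boutsidis2011noc}
C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail.
\newblock Near-optimal column-based matrix reconstruction.
\newblock In \emph{FOCS}, pages 305--314, 2011. arXiv:1103.0995.

\bibitem[Boutsidis and Woodruff(2017)]{boutsidis2017cur}
C.~Boutsidis and D.~P. Woodruff.
\newblock Optimal CUR matrix decompositions.
\newblock \emph{SIAM Journal on Computing}, 46(2):543--589, 2017. arXiv:1405.7910.

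\bibitem[Coppersmith and Winograd(1990)]{coppersmith1990}
D.~Coppersmith and S.~Winograd.
\newblock Matrix multiplication via arithmetic progressions.
\newblock \emph{Journal of Symbolic Computation}, 9(3):251--280, 1990.

\bibitem[Cortinovis and Kressner(2024)]{cortinovis2024arp}
A.~Cortinovis and D.~Kressner.
\newblock Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation.
\newblock arXiv:2412.13992, 2024.

\bibitem[Deshpande and Rademacher(2010)]{deshpande2010efficient}
A.~Deshpande and L.~Rademacher.
\newblock Efficient volume sampling for row/column subset selection.
\newblock In \emph{FOCS}, pages 329--338, 2010.

\bibitem[Deshpande et~al.(2006)]{deshpande2006matrix}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
\newblock Matrix approximation and projective clustering via volume sampling.
\newblock \emph{Theory of Computing}, 2:225--247, 2006.

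\bibitem[Deshpande and Vempala(2006)]{deshpande2006adaptive}
A.~Deshpande and S.~Vempala.
\newblock Adaptive sampling and fast low-rank matrix approximation.
\newblock In \emph{APPROX-RANDOM}, pages 292--303, 2006.

\bibitem[Divan and Gilles(2026)]{divan2026rates}
R.~Divan and M.~A. Gilles.
\newblock Convergence rates of randomly pivoted methods for low-rank approximation.
\newblock arXiv:2609.06287, 2026.

\bibitem[Drineas et~al.(2006)]{drineas2006multiplication}
P.~Drineas, R.~Kannan, and M.~W. Mahoney.
\newblock Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication.
\newblock \emph{SIAM Journal on Computing}, 36(1):132--157, 2006.

\bibitem[Drineas et~al.(2008)]{drineas2008cur}
P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan.
\newblock Relative-error CUR matrix decompositions.
\newblock \emph{SIAM Journal on Matrix Analysis and Applications}, 30(2):844--881, 2008.

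\bibitem[Epperly(2026a)]{epperly2026arp}
E.~N. Epperly.
\newblock Adaptive randomized pivoting and volume sampling.
\newblock \emph{SIAM Journal on Matrix Analysis and Applications}, 47(4):1785--1798, 2026a. arXiv:2510.02513.

\bibitem[Epperly(2026b)]{epperly2026cholesky}
E.~N.~W. Epperly.
\newblock A new analysis of the randomly pivoted Cholesky algorithm.
\newblock arXiv:2608.20633, 2026b.

\bibitem[Epperly et~al.(2026)]{epperly2026survey}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
\newblock Randomized algorithms in numerical linear algebra for scientific computing.
\newblock arXiv:2610.38157, 2026.

\bibitem[Grigori and Xue(2026)]{grigori2026incremental}
L.~Grigori and Z.~Xue.
\newblock Incremental column subset selection via conditional determinantal point processes.
\newblock arXiv:2609.20556, 2026.

\bibitem[Guruswami and Sinop(2012)]{guruswami2012optimal}
V.~Guruswami and A.~K. Sinop.
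\newblock Optimal column-based low-rank matrix reconstruction.
\newblock In \emph{SODA}, pages 1207--1214, 2012.

\bibitem[Hough et~al.(2006)]{hough2006determinantal}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag.
\newblock Determinantal processes and independence.
\newblock \emph{Probability Surveys}, 3:206--229, 2006.

\bibitem[Wang and Zhang(2013)]{wang2013improving}
S.~Wang and Z.~Zhang.
\newblock Improving CUR matrix decomposition and the Nystr\"om approximation via adaptive sampling.
\newblock \emph{Journal of Machine Learning Research}, 14, 2013. arXiv:1303.4207.

\bibitem[Wang et~al.(2012)]{wang2012cur}
S.~Wang, Z.~Zhang, and J.~Li.
\newblock A scalable CUR matrix decomposition algorithm: Lower time complexity and tighter bound.
\newblock arXiv:1210.1461, 2012.

\end{thebibliography}

\end{document}
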